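\documentclass[12pt,leqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}

\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\N}{\mathbb{N}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\vp}{\varepsilon}

\title[The sharp exponent for H\"older stable phase retrieval]{The sharp exponent in the Cahill-Casazza-Daubechies theorem on H\"older stable phase retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
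Cahill, Casazza and Daubechies proved that phase retrieval is H\"older stable with exponent $(\gamma-1)/\gamma$ on certain nonlinear subsets $\cB_\gamma(R)$ of an infinite-dimensional Hilbert space. Freeman and Taylor showed that in general the exponent cannot exceed $\gamma/(\gamma+1)$. We close this gap by constructing a single Parseval frame which does phase retrieval and has exact exponent $(\gamma-1)/\gamma$ for every $\gamma>1$ and $R>0$. More generally, we find the worst possible modulus of continuity, up to constants, for every growth rate of the finite-dimensional stability constants and every rate of approximation. Under a mild growth condition, we also show that the exponent $(\gamma-1)/\gamma$ is exact for a generic Parseval frame satisfying the hypotheses of the theorem. All of the results hold over both the real and the complex scalars.
\end{abstract}

\maketitle
\allowdisplaybreaks

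\section{Phase retrieval and H\"older exponents}\label{S:intro}

Let $\cH$ be a separable Hilbert space over the real or complex numbers. A countable family $\Phi=(\varphi_j)$ in $\cH$ is a \emph{frame} with bounds $0<A\leq B$ if its \emph{analysis operator} $T_\Phi f=(\langle f,\varphi_j\rangle)_j$ satisfies
\[
A\|f\|^2\leq \|T_\Phi f\|_{\ell_2}^2\leq B\|f\|^2\qquad\text{for all }f\in\cH.
\]
The frame is \emph{tight} if $A=B$ and \emph{Parseval} if $A=B=1$. In phase retrieval one observes only the magnitudes $\cA_\Phi(f)=(|\langle f,\varphi_j\rangle|)_j$. These do not change when $f$ is multiplied by a unimodular scalar, so errors are measured by
\[
d(f,g)=\min_{|\alpha|=1}\|f-\alpha g\|.
\]
The triangle inequality gives
\begin{equation}\label{E:upperLip}
\|\cA_\Phi(f)-\cA_\Phi(g)\|\leq \sqrt B\, d(f,g).
\end{equation}
One says that $\Phi$ \emph{does phase retrieval} on a set if $\cA_\Phi(f)=\cA_\Phi(g)$ forces $d(f,g)=0$ for $f,g$ in that set. The recovery is \emph{Lipschitz stable} there if \eqref{E:upperLip} can be reversed up to a constant.
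\medskip

In finite dimensions, Lipschitz stability follows from uniqueness \cite{BCMN,CCD}. On an infinite-dimensional space it fails for every frame, discrete or continuous \cite{AG,CCD}. Some stability can be regained by allowing different phases on different parts of a signal \cite{ADGY}, or by replacing the range of an analysis operator with a suitable subspace of a nonatomic $L_2$-space \cite{ADRT,CDFF,CPT,FOTP}. This paper concerns a third approach, in which one keeps the frame and assumes that the signal is well approximated by finite-dimensional subspaces.
\medskip

From now on $\cH$ is infinite-dimensional, $\{0\}\neq V_1\subsetneq V_2\subsetneq\cdots$ are finite-dimensional subspaces of $\cH$, and $P_m$ is the orthogonal projection onto $V_m$. We let $G:\N\to(0,\infty)$ be nondecreasing and unbounded, and consider frames for which
\begin{equation}\label{E:G}
d(f,g)\leq G(m)\|\cA_\Phi(f)-\cA_\Phi(g)\|\qquad\text{for all }m\in\N\text{ and }f,g\in V_m.
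\end{equation}
For $\gamma,R>0$, put
\begin{equation}\label{E:B}
\cB_\gamma(R)=\{f\in\cH:\|f-P_mf\|\leq R\,G(m+1)^{-\gamma}\|f\|\text{ for all }m\in\N\}.
\end{equation}
Given $\sigma>1$, we are interested in the H\"older estimate
\begin{equation}\label{E:H}
d(f,g)\leq C(\|f\|+\|g\|)^{\frac1\sigma}\|\cA_\Phi(f)-\cA_\Phi(g)\|^{\frac{\sigma-1}{\sigma}}.
\end{equation}
We say that \eqref{E:H} \emph{holds} on a set if some constant $C$ works for all $f,g$ in that set, and that it \emph{fails} there otherwise. The basic positive result is due to Cahill, Casazza and Daubechies.

\begin{theorem}[Theorem 2.7 of \cite{CCD}]\label{T:CCD}
If a frame $\Phi$ satisfies \eqref{E:G}, then for all $\gamma>1$ and $R>0$ the estimate \eqref{E:H} holds on $\cB_\gamma(R)$ with $\sigma=\gamma$.
\end{theorem}

In \cite[Remark 2.8]{CCD} they asked whether a Lipschitz estimate is possible in this setting, or whether their H\"older bounds are the strongest available. Freeman and Taylor \cite{FT} found frames which are Lipschitz stable on sets of this type, and proved that this is not the general situation.

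\begin{theorem}[Theorem 2.1 of \cite{FT}]\label{T:FT}
There are subspaces with $\dim V_m=m$ and a frame satisfying \eqref{E:G}, with $G(m)$ a constant multiple of $2^m$, such that \eqref{E:H} fails on $\cB_\gamma(R)$ whenever $\gamma>1$, $R>0$ and $\sigma>\gamma+1$.
\end{theorem}

These two theorems leave the range $\gamma<\sigma\leq\gamma+1$ undecided. For $\gamma$ close to $1$, this corresponds to nearly all H\"older exponents between $0$ and $1/2$.

\begin{problem}\label{P}
What is the best stability estimate on $\cB_\gamma(R)$ that follows from \eqref{E:G}?
\end{problem}

We solve this problem for every choice of $(V_m)$ and $G$. In Section \ref{S:sharp} we show that the threshold $\gamma+1$ in Theorem \ref{T:FT} can be lowered to $\gamma$, so that Theorem \ref{T:CCD} is optimal. The construction works whenever $G(m+1)/G(m)$ is bounded, and the frame saturates Theorem \ref{T:CCD} at every sufficiently small noise level. In Section \ref{S:general} we drop all growth assumptions, allow an arbitrary rate of approximation in \eqref{E:B}, and determine the worst possible modulus of continuity up to constants. For example, if $\log G(m)/\log G(m+1)\to\theta$ and $\gamma>\theta$, then the critical H\"older exponent on $\cB_\gamma(R)$ is
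\[
\frac{\gamma-\theta}{\gamma-\theta+1}.
\]
The exponents of Theorems \ref{T:CCD} and \ref{T:FT} are the values of this expression at the endpoints $\theta=1$ and $\theta=0$. In Section \ref{S:generic} we prove that when $\theta=1$, a generic Parseval frame satisfying \eqref{E:G} is an orthonormal basis with exact exponent $(\gamma-1)/\gamma$. The following quantity will be used throughout.

\begin{definition}
Let $\cB\subseteq\cH$ be closed under scalar multiplication. For $\delta\geq0$, the \emph{modulus of continuity} of phase retrieval on $\cB$ is
\[
\omega_\Phi(\cB,\delta)=\sup\{d(f,g):f,g\in\cB,\ \|f\|,\|g\|\leq1,\ \|\cA_\Phi(f)-\cA_\Phi(g)\|\leq\delta\}.
\]
\end{definition}

This function is nondecreasing in $\delta$ and bounded by $\sqrt2$. By homogeneity, \eqref{E:H} holds on $\cB$ if and only if $\omega_\Phi(\cB,\delta)=O(\delta^{(\sigma-1)/\sigma})$ as $\delta\to0$. In particular, \eqref{E:H} becomes stronger as $\sigma$ increases.
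\medskip

It is useful to see why a new frame is needed. The frame in \cite{FT} consists of an orthonormal basis together with layers $2^{-m}X_m$, where the $X_m$ are uniformly stable Parseval frames of the spaces $V_m$. Since $X_m$ lies in $V_m$, one has $d(P_mf,P_mg)\leq G(m)\|\cA_\Phi(f)-\cA_\Phi(g)\|$ for all $f,g\in\cH$, and therefore
\[
\omega_\Phi(\cB_\gamma(R),\delta)\leq G(m)\delta+2R\,G(m+1)^{-\gamma}.
\]
Choosing $m$ with $G(m)\leq\delta^{-1/(\gamma+1)}<G(m+1)$ shows that this frame satisfies \eqref{E:H} with $\sigma=\gamma+1$. In the proof of Theorem \ref{T:CCD}, by contrast, the approximation error is also multiplied by $G(m)$. To make this loss occur, we keep the layered structure of \cite{FT}, but apply each layer to an \emph{oblique} projection of the signal. The projections are the least squares projections familiar from generalized sampling \cite{AHP}. Their norms may be as large as the stability constants, and the point of Lemma \ref{L:transfer} is that the weighted layers nevertheless have a finite upper frame bound. As in \cite{FT}, instability is detected on pairs of the form $u\pm v$, a device which goes back to the complement property of \cite{BCE}.
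\medskip

The layers come from the following known fact, which is also the starting point in \cite{FT}. For completeness we include a proof, using a moment argument of the kind found in \cite{CPT}.

\begin{lemma}\label{L:kappa}
There is an absolute constant $\kappa\geq1$ such that every finite-dimensional Hilbert space has a finite Parseval frame $X$ with $d(x,y)\leq\kappa\|\cA_X(x)-\cA_X(y)\|$ for all $x,y$.
\end{lemma}

\begin{proof}
Let $\xi$ be a random vector with independent coordinates. In the real case, each coordinate is $0$ with probability $2/3$ and is otherwise uniform on $\{\pm\sqrt3\}$. In the complex case, it is $0$ with probability $1/2$ and is otherwise uniform on $\{\pm\sqrt2,\pm i\sqrt2\}$. The vectors $\mathbb P(\xi=z)^{1/2}z$ form a finite Parseval frame $X$. The moments of $\xi$ up to order four agree with those of a standard Gaussian vector. Hence, for self-adjoint $Z$,
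\[
\mathbb E\langle Z\xi,\xi\rangle^2=(\operatorname{tr}Z)^2+c\|Z\|_{HS}^2,
\]
with $c=2$ in the real case and $c=1$ in the complex case. Khintchine's inequality gives an absolute constant $\Lambda$ with $\|\langle z,\xi\rangle\|_{L_6}\leq\Lambda\|z\|$ for all $z$.

We may assume that $\langle x,y\rangle\geq0$, so that $d(x,y)=\|x-y\|$ and $\|x\|+\|y\|\leq\sqrt2\|x+y\|$. Put $p=|\langle x,\xi\rangle|$, $q=|\langle y,\xi\rangle|$ and $Z=xx^*-yy^*$. Since $\|Z\|_{HS}^2=\|x\|^4+\|y\|^4-2\langle x,y\rangle^2$, H\"older's inequality yields
\begin{align*}
2^{-1/2}\|x-y\|\|x+y\|\leq\|Z\|_{HS}\leq\|p^2-q^2\|_{L_2}
&\leq\|p-q\|_{L_2}^{1/2}\|p-q\|_{L_6}^{1/2}\|p+q\|_{L_6}\\
&\leq\sqrt2\Lambda^{3/2}\|p-q\|_{L_2}^{1/2}\|x-y\|^{1/2}\|x+y\|.
\end{align*}
As $\|p-q\|_{L_2}=\|\cA_X(x)-\cA_X(y)\|$, we may take $\kappa=4\Lambda^3$.
\end{proof}

For the rest of the paper we use the normalization
\begin{equation}\label{E:norm}
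G(1)\geq8\kappa.
\end{equation}
Replacing $(G,\Phi)$ by $(cG,c^{-1}\Phi)$ preserves \eqref{E:G} and only changes the value of $R$ in \eqref{E:B}. Thus, without \eqref{E:norm}, the results below hold after rescaling, with tight frames in place of Parseval frames.

\section{A frame with the worst possible exponent}\label{S:sharp}

Our main theorem applies, in particular, to the subspaces and the function $G$ of Theorem \ref{T:FT}.

\begin{theorem}\label{T:main}
Suppose that $G(m+1)\leq KG(m)$ for all $m\in\N$. Then there is a Parseval frame $\Phi$ which does phase retrieval on $\cH$, satisfies \eqref{E:G}, and has the following property. For every $\gamma>1$ and $R>0$ there is $\delta_0>0$ such that
\[
\frac{1}{16\kappa K^3}\,R^{\frac1\gamma}\delta^{\frac{\gamma-1}{\gamma}}\leq\omega_\Phi(\cB_\gamma(R),\delta)\leq5R^{\frac1\gamma}\delta^{\frac{\gamma-1}{\gamma}}\qquad\text{for all }0<\delta\leq\delta_0.
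\]
Consequently, \eqref{E:H} holds on $\cB_\gamma(R)$ if and only if $\sigma\leq\gamma$.
\end{theorem}

The proof uses three lemmas, none of which requires a growth condition on $G$. The first converts a linear operator into a frame. The frame is, up to a constant, at least as stable as the operator on each of the given subspaces, and it inherits the unstable directions of the operator.

\begin{lemma}\label{L:transfer}
Let $W_1\subseteq W_2\subseteq\cdots$ be finite-dimensional subspaces with dense union in $\cH$, and let $1\geq\vp_1\geq\vp_2\geq\cdots$ be positive numbers tending to $0$. Let $L$ be an operator on $\cH$ with $0\leq L\leq I$ such that $\|Lx\|\geq\vp_m\|x\|$ for all $m$ and all $x\in W_m$. Then there is a Parseval frame $\Phi$ of $\cH$ such that
\begin{enumerate}[(i)]
\item $d(f,g)\leq4\kappa\vp_m^{-1}\|\cA_\Phi(f)-\cA_\Phi(g)\|$ for all $m$ and all $f,g\in W_m$;
\item $\|\cA_\Phi(u+v)-\cA_\Phi(u-v)\|\leq2\|Lv\|$ for all $u,v\in\cH$ with $Lu=u$;
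\item if $L$ is injective, then $\Phi$ does phase retrieval on $\cH$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $k\geq1$, let $U_k$ be the largest of the spaces $W_m$ with $\vp_m\geq2^{-k}$, or $\{0\}$ if there is none. These spaces are nested and finite-dimensional, their union $U$ is dense, and $\|Lx\|\geq2^{-k}\|x\|$ on $U_k$. Let $J:LU\to U$ be the inverse of $L|_U$, let $Q_k$ be the orthogonal projection onto $LU_k$, and put $Q_0=0$. Then
\[
\Pi_k=JQ_kL
\]
is a bounded projection of $\cH$ onto $U_k$.

Fix $x\in\cH$ and put $y_l=(Q_l-Q_{l-1})Lx$. We have $y_l\in LU_l$ and $\sum_l\|y_l\|^2\leq\|Lx\|^2$. Since $\Pi_kx=\sum_{l\leq k}Jy_l$, it follows that $2^{-k}\|\Pi_kx\|\leq\sum_{l\leq k}2^{l-k}\|y_l\|$. Young's convolution inequality now gives
\begin{equation}\label{E:square}
\sum_{k=1}^\infty4^{-k-1}\|\Pi_kx\|^2\leq\|Lx\|^2.
\end{equation}
Let $(x_{j,k})_j$ be the Parseval frame of $U_k$ from Lemma \ref{L:kappa}, and let $\Psi=(2^{-k-1}\Pi_k^*x_{j,k})_{j,k}$. By \eqref{E:square}, the operator $F=T_\Psi^*T_\Psi$ satisfies $0\leq F\leq L^2$. We choose an orthonormal basis $(h_j)$ of $\cH$ and define
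\[
\Phi=\Psi\cup\big((L^2-F)^{1/2}h_j\big)_j\cup\big((I-L^2)^{1/2}h_j\big)_j.
\]
The frame operators of the three families are $F$, $L^2-F$ and $I-L^2$, so $\Phi$ is Parseval.
\medskip

The $k$-th layer of $\Psi$ gives
\begin{equation}\label{E:layer}
d(\Pi_kf,\Pi_kg)\leq2^{k+1}\kappa\|\cA_\Phi(f)-\cA_\Phi(g)\|\qquad\text{for all }f,g\in\cH.
\end{equation}
Given $m$, take the least $k\geq1$ with $2^{-k}\leq\vp_m$. Then $W_m\subseteq U_k$ and $2^{k+1}\leq4\vp_m^{-1}$, so \eqref{E:layer} implies (i).

If $Lu=u$, then $u$ is orthogonal to every vector in the third family, so these vectors give the same magnitudes at $u+v$ and $u-v$. Each remaining vector $\varphi$ gives magnitudes that differ by at most $2|\langle v,\varphi\rangle|$. The first two families together have frame operator $L^2$, which proves (ii).

Finally, suppose that $\cA_\Phi(f)=\cA_\Phi(g)$. By \eqref{E:layer} there are unimodular $\alpha_k$ with $\Pi_kf=\alpha_k\Pi_kg$, and hence $Q_kLf=\alpha_kQ_kLg$. As $U$ is dense, $Q_kLx\to Lx$ for every $x$. Thus $Lf=\alpha Lg$ for any cluster point $\alpha$ of $(\alpha_k)$, and (iii) follows.
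\end{proof}

We next choose the operator. Fix unit vectors $e_1\in V_1$ and $e_m\in V_m\cap V_{m-1}^\perp$ for $m\geq2$, and let $(\vp_m)$ be as in Lemma \ref{L:transfer}. For a nonempty, finite or infinite set $S=\{s_1<s_2<\cdots\}\subseteq\{2,3,\dots\}$, define
\[
w_S=\sum_{j}(r_{j-1}^2-r_j^2)^{1/2}e_{s_j},\qquad\lambda_S=\inf_{s\in S}\vp_s.
\]
Here $r_0=1$ and $r_j=\vp_{s_j}$, except that $r_j=0$ if $s_j$ is the largest element of $S$. Then $w_S$ is a unit vector orthogonal to $e_1$, and telescoping gives
\begin{equation}\label{E:tails}
\|w_S-P_mw_S\|=
\begin{cases}
1&\text{if }m<\min S,\\
0&\text{if }S\subseteq[2,m],\\
\vp_{\max(S\cap[2,m])}&\text{otherwise.}
\end{cases}
\end{equation}
Until $V_m$ contains $w_S$, the distance between the two is at least $\vp_m$. This allows us to suppress the direction $w_S$ while respecting the stability constants.

\begin{lemma}\label{L:family}
Let $\cS$ be a family of pairwise disjoint nonempty subsets of $\{2,3,\dots\}$, and put
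\[
Lx=x-\sum_{S\in\cS}(1-\lambda_S)\langle x,w_S\rangle w_S.
\]
Then $0\leq L\leq I$, we have $Lw_S=\lambda_Sw_S$ for $S\in\cS$, and there is a Parseval frame $\Phi$ of $\cH$ such that
\begin{enumerate}[(i)]
\item $d(f,g)\leq4\kappa\vp_m^{-1}\|\cA_\Phi(f)-\cA_\Phi(g)\|$ for all $m$ and all $f,g\in V_m$;
\item $\|\cA_\Phi(e_1+v)-\cA_\Phi(e_1-v)\|\leq2\|Lv\|$ for all $v\in\cH$;
\item if every $S\in\cS$ is finite, then $\Phi$ does phase retrieval on $\cH$.
\end{enumerate}
\end{lemma}

\begin{proof}
The vectors $w_S$ are orthonormal and orthogonal to $e_1$. Hence $0\leq L\leq I$, $Lw_S=\lambda_Sw_S$ and $Le_1=e_1$. If every $S$ is finite, then every $\lambda_S$ is positive and $L$ is injective.

Choose nested finite-dimensional spaces $Y_m$ with dense union in $(\bigcup_nV_n)^\perp$, and put $W_m=V_m\oplus Y_m$. For all $m$ and $S$ we have
\[
(1-\lambda_S^2)\|P_mw_S\|^2\leq1-\vp_m^2.
\]
Indeed, if $S\subseteq[2,m]$ then $\lambda_S\geq\vp_m$, and otherwise $\|w_S-P_mw_S\|\geq\vp_m$ by \eqref{E:tails}. The vectors $P_mw_S$, $S\in\cS$, are pairwise orthogonal. For $x\in W_m$, Bessel's inequality therefore gives
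\[
\|Lx\|^2=\|x\|^2-\sum_{S\in\cS}(1-\lambda_S^2)|\langle x,P_mw_S\rangle|^2\geq\vp_m^2\|x\|^2.
\]
It remains to apply Lemma \ref{L:transfer}.
\end{proof}

For an arbitrary sequence $\beta=(\beta_m)_{m\geq2}$ of positive numbers, we write
\[
\cB[\beta]=\{f\in\cH:\|f-P_mf\|\leq\beta_{m+1}\|f\|\text{ for all }m\in\N\}.
\]
The choice $\beta_m=R\,G(m)^{-\gamma}$ gives $\cB_\gamma(R)$. Part (i) of the next lemma is the estimate behind Theorem \ref{T:CCD}; see \cite[(2.4)]{CCD}.

\begin{lemma}\label{L:bounds}
Let $\Phi$ be a frame with upper bound $B$ and let $\delta\geq0$.
\begin{enumerate}[(i)]
\item If \eqref{E:G} holds, then $\omega_\Phi(\cB[\beta],\delta)\leq G(m)(\delta+4\sqrt B\beta_{m+1})$ for every $m$.
\item Suppose that $v\perp e_1$, $\|v\|\leq1$, $\|v-P_mv\|\leq\beta_{m+1}$ for every $m$, and
\[
\|\cA_\Phi(e_1+v)-\cA_\Phi(e_1-v)\|\leq\delta.
\]
Then $\omega_\Phi(\cB[\beta],\delta)\geq\sqrt2\|v\|$.
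\end{enumerate}
\end{lemma}

\begin{proof}
Let $f,g$ be as in the definition of $\omega_\Phi(\cB[\beta],\delta)$. By \eqref{E:upperLip} and \eqref{E:G},
\[
d(f,g)\leq2\beta_{m+1}+d(P_mf,P_mg)\leq2\beta_{m+1}+G(m)(\delta+2\sqrt B\beta_{m+1}).
\]
Applying \eqref{E:G} to $e_1$ and $0$ shows that $G(m)\sqrt B\geq1$, and (i) follows.

For (ii), the unit vectors $f_\pm=(1+\|v\|^2)^{-1/2}(e_1\pm v)$ belong to $\cB[\beta]$, and their measurements differ by at most $\delta$. Since $\langle f_+,f_-\rangle\geq0$, we have $d(f_+,f_-)=\|f_+-f_-\|\geq\sqrt2\|v\|$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:main}]
Put $\vp_m=4\kappa/G(m)$, so that $\vp_m\leq1/2$ and $\vp_m\leq K\vp_{m+1}$. Choose integers $1=n_0<n_1<\cdots$ with
\begin{equation}\label{E:ni}
n_i\geq n_{i-1}+2\qquad\text{and}\qquad G(n_i)\geq G(n_{i-1}+2)^i.
\end{equation}
The sets
\[
S_i=\{m:n_{i-1}<m\leq n_{i+1},\ m\equiv i \bmod 2\},\qquad i\geq1,
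\]
are finite and pairwise disjoint. Let $L$ and $\Phi$ be given by Lemma \ref{L:family}. Then $\Phi$ is Parseval, satisfies \eqref{E:G}, and does phase retrieval on $\cH$. Writing $w_i=w_{S_i}$, we see from \eqref{E:tails} that
\begin{equation}\label{E:wi}
\|w_i-P_mw_i\|\leq\vp_{m-1}\leq\min\{1/2,K\vp_m\}\qquad\text{for }m\geq n_{i-1}+2.
\end{equation}

Now fix $\gamma>1$ and $R>0$. For $0<\delta\leq R\,G(1)^{-\gamma}$, let $n$ be the integer with
\begin{equation}\label{E:n}
G(n)\leq(R/\delta)^{1/\gamma}<G(n+1).
\end{equation}
Lemma \ref{L:bounds}(i) gives $\omega_\Phi(\cB_\gamma(R),\delta)\leq5G(n)\delta\leq5R^{1/\gamma}\delta^{(\gamma-1)/\gamma}$, which is the upper bound.
\medskip

For the lower bound, let $i$ be the integer with $n_i\leq n<n_{i+1}$ and put
\[
t=\frac{G(n)\delta}{16\kappa K^2}.
\]
By \eqref{E:n},
\begin{equation}\label{E:t}
16\kappa K^2t\leq R\,G(n)^{1-\gamma}.
\end{equation}
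Both $n$ and $i$ tend to infinity as $\delta\to0$. We may thus choose $\delta_0$ so that $t\leq1$ and $i(\gamma-1)\geq\gamma$ whenever $\delta\leq\delta_0$. For such $\delta$, we check that Lemma \ref{L:bounds}(ii) applies to $v=tP_nw_i$.

First, $\max S_i\geq n_{i+1}-1\geq n$, so $\lambda_{S_i}\leq\vp_n$. By Lemma \ref{L:family}(ii) and \eqref{E:wi},
\[
\|\cA_\Phi(e_1+v)-\cA_\Phi(e_1-v)\|\leq2t\big(\|Lw_i\|+\|w_i-P_nw_i\|\big)\leq4Kt\vp_n\leq\delta.
\]
Next we estimate $\|v-P_mv\|$, which vanishes for $m\geq n$. If $n_{i-1}+2\leq m<n$, then \eqref{E:wi} and \eqref{E:t} give
\[
\|v-P_mv\|\leq tK^2\vp_{m+1}=\frac{4\kappa K^2t}{G(m+1)}\leq\frac{R\,G(n)^{1-\gamma}}{G(m+1)}\leq R\,G(m+1)^{-\gamma}.
\]
If $m\leq n_{i-1}+1$, then \eqref{E:ni} and \eqref{E:t} give
\[
\|v-P_mv\|\leq t\leq R\,G(n_i)^{1-\gamma}\leq R\,G(n_{i-1}+2)^{-i(\gamma-1)}\leq R\,G(m+1)^{-\gamma}.
\]
Finally, $\frac{\sqrt3}{2}t\leq\|v\|\leq1$ by \eqref{E:wi}. We conclude from Lemma \ref{L:bounds}(ii) and \eqref{E:n} that
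\[
\omega_\Phi(\cB_\gamma(R),\delta)\geq t\geq\frac{G(n+1)\delta}{16\kappa K^3}\geq\frac{1}{16\kappa K^3}\,R^{\frac1\gamma}\delta^{\frac{\gamma-1}{\gamma}}.\qedhere
\]
\end{proof}

\begin{remark}
For fixed $\gamma>1$, every exponent in $[(\gamma-1)/\gamma,1)$ is the exact exponent on $\cB_\gamma(R)$ of some frame satisfying \eqref{E:G}. Indeed, given $s\geq\gamma$, apply Theorem \ref{T:main} to $\widetilde G=G(1)^{1-\gamma/s}G^{\gamma/s}\leq G$. The set $\cB_\gamma(R)$ defined by $G$ is the set $\cB_s(R\,G(1)^{s-\gamma})$ defined by $\widetilde G$, so the resulting frame has exact exponent $(s-1)/s$ on it.
\end{remark}

\section{Arbitrary rates of growth and approximation}\label{S:general}

We now place no restriction on the growth of $G$. For a positive sequence $\beta$ and $\delta\geq0$, put
\[
\Omega_\beta(\delta)=\min\Big\{1,\ \inf_{m\in\N}G(m)(\delta+\beta_{m+1})\Big\}.
\]
The next theorem identifies $\Omega_\beta$ as the worst possible modulus of continuity. The same frame is extremal for all sequences $\beta$ and all noise levels.

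\begin{theorem}\label{T:modulus}
Every Parseval frame $\Phi$ satisfying \eqref{E:G} obeys $\omega_\Phi(\cB[\beta],\delta)\leq4\Omega_\beta(\delta)$. Conversely, there is a Parseval frame $\Phi$ satisfying \eqref{E:G} such that
\[
\omega_\Phi(\cB[\beta],\delta)\geq\frac{\Omega_\beta(\delta)}{4G(1)}
\]
for every positive sequence $\beta$ and every $\delta\geq0$.
\end{theorem}

\begin{proof}
The first assertion follows from Lemma \ref{L:bounds}(i) and the bound $\omega_\Phi\leq\sqrt2$. For the second, apply Lemma \ref{L:family} with $\vp_m=4\kappa/G(m)$ to the single set $S=\{2,3,\dots\}$. The frame $\Phi$ satisfies \eqref{E:G}. By \eqref{E:norm} and \eqref{E:tails}, the vector $w=w_S$ satisfies
\[
Lw=0,\qquad\|w-P_mw\|\leq\frac{G(1)}{G(m)}\quad(m\geq1),\qquad\|P_mw\|\geq\frac{\sqrt3}{2}\quad(m\geq2).
\]
Fix $\beta$ and $\delta$, and write $\Omega=\Omega_\beta(\delta)$ and $t=\Omega/(4G(1))\leq1$. We must show that $\omega_\Phi(\cB[\beta],\delta)\geq t$.

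If $\delta=0$, take $v=tw$. Then $Lv=0$ and $\|v-P_mv\|\leq\Omega/(4G(m))\leq\beta_{m+1}$ for all $m$, so Lemmas \ref{L:family}(ii) and \ref{L:bounds}(ii) apply.

If $\delta>0$, let $n$ be the least positive integer with $G(n)\delta\geq\Omega/2$. When $n=1$ we have $t\leq\delta$, and the pair $te_1,0$ gives the claim. When $n\geq2$, take $v=tP_nw$. For $m<n$ we have $G(m)\delta<\Omega/2$, and so $G(m)\beta_{m+1}\geq\Omega/2$. Thus
\[
\|v-P_mv\|\leq\frac{\Omega}{4G(m)}\leq\beta_{m+1}\qquad\text{for }m<n,
\]
while $v=P_mv$ for $m\geq n$. Moreover,
\[
2\|Lv\|=2t\|L(w-P_nw)\|\leq\frac{\Omega}{2G(n)}\leq\delta.
\]
The same two lemmas give $\omega_\Phi(\cB[\beta],\delta)\geq\sqrt2\|v\|\geq t$.
\end{proof}

\begin{remark}
Taking $\delta=0$, we see that \eqref{E:G} guarantees phase retrieval on $\cB[\beta]$ if and only if $\inf_mG(m)\beta_{m+1}=0$. In particular, when $G(m+1)/G(m)$ is bounded, the assumption $\gamma>1$ in Theorem \ref{T:CCD} is needed even for uniqueness. This also shows that a frame which is extremal for all $\beta$ cannot do phase retrieval on the whole of $\cH$.
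\end{remark}

We can now answer Problem \ref{P} in terms of H\"older exponents. For $\gamma>0$ and $n\geq2$, define
\[
\rho_n(\gamma)=\min_{m<n}\frac{G(m)}{G(m+1)^\gamma},\qquad
\sigma_G(\gamma)=1+\liminf_{n\to\infty}\frac{\log(1/\rho_n(\gamma))}{\log G(n)}.
\]
Since $G(n)^{-\gamma}\leq\rho_n(\gamma)\leq\min\{\rho_2(\gamma),G(n)^{1-\gamma}\}$, we have $\max\{1,\gamma\}\leq\sigma_G(\gamma)\leq\gamma+1$.

\begin{theorem}\label{T:exponent}
The following statements hold.
\begin{enumerate}[(i)]
\item Let $\gamma,R>0$ and $\sigma>1$. The estimate \eqref{E:H} holds on $\cB_\gamma(R)$ for every frame satisfying \eqref{E:G} if and only if
\begin{equation}\label{E:criterion}
\sup_{n\geq2}G(n)^{\sigma-1}\rho_n(\gamma)<\infty.
\end{equation}
In particular, this is the case when $\sigma<\sigma_G(\gamma)$.
\item There is a Parseval frame which does phase retrieval on $\cH$ and satisfies \eqref{E:G}, and for which \eqref{E:H} fails on $\cB_\gamma(R)$ whenever $\gamma,R>0$ and $\sigma>\sigma_G(\gamma)$.
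\item If $\log G(m)/\log G(m+1)\to\theta$, then $\sigma_G(\gamma)=1+\max\{\gamma-\theta,0\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Write $\rho_n=\rho_n(\gamma)$ and $\beta_m=R\,G(m)^{-\gamma}$. Suppose that the supremum $M$ in \eqref{E:criterion} is finite, and let $\Phi$ satisfy \eqref{E:G} and have upper frame bound $B$. For $0<\delta\leq G(1)^{-\sigma}$, choose $n\geq2$ with $G(n-1)\leq\delta^{-1/\sigma}<G(n)$. Applying Lemma \ref{L:bounds}(i) with an index $m<n$ at which $\rho_n$ is attained, we obtain
\[
\omega_\Phi(\cB_\gamma(R),\delta)\leq G(n-1)\delta+4\sqrt BR\rho_n\leq(1+4\sqrt BRM)\delta^{\frac{\sigma-1}{\sigma}}.
\]

Conversely, let $\Phi$ be the extremal frame of Theorem \ref{T:modulus} and put $\delta_n=\rho_n/G(n)\to0$. We have $G(m)\beta_{m+1}\geq R\rho_n$ for $m<n$ and $G(m)\delta_n\geq\rho_n$ for $m\geq n$. Hence $\Omega_\beta(\delta_n)\geq\min\{1,R,\rho_2^{-1}\}\rho_n$. It follows that, for some $c>0$ independent of $n$,
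\[
\frac{\omega_\Phi(\cB_\gamma(R),\delta_n)^\sigma}{\delta_n^{\sigma-1}}\geq c\,G(n)^{\sigma-1}\rho_n.
\]
If \eqref{E:H} holds for $\Phi$, then the left side is bounded, and \eqref{E:criterion} follows.
\medskip

(ii) Let $D$ be the set of pairs $(\gamma,\sigma)$ of positive rationals with $\sigma>\sigma_G(\gamma)$. For each such pair, the sequence $G(n)^{\sigma-1}\rho_n(\gamma)$ is unbounded. Let $(\gamma_i,\sigma_i)_{i\geq1}$ be a sequence in $D$ which takes each value infinitely often, and choose $1=n_0<n_1<\cdots$ so that
\[
G(n_i)^{\sigma_i-1}\rho_{n_i}(\gamma_i)\geq i\,G(n_{i-1}).
\]
Apply Lemma \ref{L:family} with $\vp_m=4\kappa/G(m)$ to the sets $S_i=\{n_{i-1}+1,\dots,n_i\}$. The resulting Parseval frame $\Phi$ satisfies \eqref{E:G} and does phase retrieval on $\cH$. The vector $w_i=w_{S_i}$ lies in $V_{n_i}$, and by \eqref{E:tails},
\[
\|Lw_i\|=\frac{4\kappa}{G(n_i)},\qquad\|w_i-P_mw_i\|\leq\frac{G(n_{i-1})}{G(m)}\quad\text{for all }m.
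\]

Fix $(\gamma,\sigma)\in D$ and $R>0$, and let $i\to\infty$ through the indices with $(\gamma_i,\sigma_i)=(\gamma,\sigma)$. The numbers $t_i=R\rho_{n_i}(\gamma)/G(n_{i-1})$ and $\delta_i=8\kappa t_i/G(n_i)$ tend to zero. The vector $v=t_iw_i$ satisfies $2\|Lv\|=\delta_i$ and
\[
\|v-P_mv\|\leq\frac{R\rho_{n_i}(\gamma)}{G(m)}\leq R\,G(m+1)^{-\gamma}\qquad\text{for }m<n_i.
\]
For large $i$, Lemma \ref{L:bounds}(ii) therefore gives
\[
\frac{\omega_\Phi(\cB_\gamma(R),\delta_i)^\sigma}{\delta_i^{\sigma-1}}\geq\frac{t_i^\sigma}{\delta_i^{\sigma-1}}=(8\kappa)^{1-\sigma}t_iG(n_i)^{\sigma-1}\geq(8\kappa)^{1-\sigma}R\,i.
\]
Thus \eqref{E:H} fails on $\cB_\gamma(R)$.

Now let $\gamma>0$ and $\sigma>\sigma_G(\gamma)$ be arbitrary. For $\gamma'>\gamma$ we have $\rho_n(\gamma')\geq G(n)^{\gamma-\gamma'}\rho_n(\gamma)$, and hence $\sigma_G(\gamma')\leq\sigma_G(\gamma)+\gamma'-\gamma$. So there is $(\gamma',\sigma')\in D$ with $\gamma'>\gamma$ and $\sigma'<\sigma$. The estimate with parameter $\sigma'$ fails on $\cB_{\gamma'}(R)\subseteq\cB_\gamma(R)$, so the stronger estimate with parameter $\sigma$ fails on $\cB_\gamma(R)$.
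\medskip

(iii) With $\theta_m=\log G(m)/\log G(m+1)$, we have
\[
\frac{\log(1/\rho_n(\gamma))}{\log G(n)}=\max_{m<n}\,(\gamma-\theta_m)\frac{\log G(m+1)}{\log G(n)}.
\]
The terms $m=1$ and $m=n-1$ show that the lower limit is at least $\max\{\gamma-\theta,0\}$. On the other hand, each fixed term tends to $0$ as $n\to\infty$, and the $m$-th term never exceeds $\max\{\gamma-\theta_m,0\}$. This gives the reverse inequality.
\end{proof}

\section{Generic frames and orthonormal bases}\label{S:generic}

We finish by showing that the exponent in Theorem \ref{T:CCD} is typical in the sense of Baire category. Let $\cX$ be the set of all Parseval frames $(\varphi_j)_{j\in\N}$ of $\cH$ which satisfy \eqref{E:G}, where zero vectors are allowed. This set is nonempty by Theorem \ref{T:modulus}. We identify a frame with its analysis operator and give $\cX$ the strong operator topology. Then $\cX$ is a closed subset of the space of linear isometries from $\cH$ into $\ell_2$, and so it is completely metrizable.

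Eisner \cite[Theorem 2.2]{E} proved that a generic isometry of a separable Hilbert space is unitary. The corresponding statement remains true under the constraint \eqref{E:G}, for the functions $G$ considered below. This may be compared with \cite[Proposition 2.9]{CCD}, which gives a Riesz basis satisfying \eqref{E:G} for some choice of $(V_m)$ and $G$.

\begin{theorem}\label{T:generic}
Suppose that $\log G(m)/\log G(m+1)\to1$. Then $\cX$ has a dense $G_\delta$ subset, every element of which is an orthonormal basis of $\cH$ with the following property:
\begin{equation}\label{E:bad}
\text{\eqref{E:H} fails on $\cB_\gamma(R)$ whenever $\sigma>\gamma>1$ and $R>0$.}
\end{equation}
\end{theorem}

\begin{proof}
Let $\Phi=(\varphi_j)\in\cX$, let $P_E$ be the orthogonal projection onto a finite-dimensional subspace $E$, and let $M\in\N$ and $0<\tau\leq1/4$. We first construct $\Phi'=(\varphi_j')\in\cX$ which has property \eqref{E:bad} and satisfies
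\begin{equation}\label{E:close}
\|P_E(\varphi_j'-\varphi_j)\|\leq\tau\quad\text{and}\quad\|\varphi_j'\|^2=1-\tau\qquad\text{for }j\leq M.
\end{equation}
Choose $N$ with $\sqrt\tau\,G(N)\geq4\kappa$. Enlarging $E$ and $M$ only strengthens \eqref{E:close}, so we may assume that $V_N\subseteq E$ and that
\begin{equation}\label{E:cut}
\sum_{j>M}|\langle x,\varphi_j\rangle|^2\leq\tau G(N)^{-2}\|x\|^2\qquad\text{for all }x\in V_N.
\end{equation}
The Gram matrix $\Gamma$ of $(P_E\varphi_j)_{j\leq M}$ satisfies $0\leq\Gamma\leq I$. Choose $z_1,\dots,z_M\in E^\perp$ with Gram matrix $I-\Gamma$. Then the vectors $b_j=P_E\varphi_j+z_j$, $j\leq M$, are orthonormal. We extend them to an orthonormal basis $(b_j)_{j\in\N}$ in such a way that $e_1\in\operatorname{span}\{b_1,\dots,b_{M+1}\}$.

Put $r=M+2$ and let $\cS$ be the partition of $\{2,3,\dots\}$ into residue classes modulo $r$. Let $L$ and $\Psi$ be the operator and the Parseval frame which Lemma \ref{L:family} provides for $\cS$ and
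\[
\vp_m=\min\Big\{1,\frac{4\kappa}{\sqrt\tau\,G(m)}\Big\}.
\]
We define
\[
\Phi'=(\sqrt{1-\tau}\,b_j)_{j\in\N}\cup\sqrt\tau\,\Psi,
\]
enumerated so that $\varphi_j'=\sqrt{1-\tau}\,b_j$ for $j\leq M$. This is a Parseval frame which satisfies \eqref{E:close}.
\medskip

We check that $\Phi'$ satisfies \eqref{E:G}. The frame $\Psi$ is stable on $V_m$ with constant $\max\{4\kappa,\sqrt\tau\,G(m)\}$. For $m\geq N$ this equals $\sqrt\tau\,G(m)$, so the vectors $\sqrt\tau\,\Psi$ alone give \eqref{E:G}. For $m<N$ the constant is at most $G(m)/2$, by \eqref{E:norm}. In this case, let $f,g\in V_m$. Since $\Phi\in\cX$, \eqref{E:cut} implies that
\[
\sum_{j\leq M}\big||\langle f,b_j\rangle|-|\langle g,b_j\rangle|\big|^2
=\sum_{j\leq M}\big||\langle f,\varphi_j\rangle|-|\langle g,\varphi_j\rangle|\big|^2
\geq(1-\tau)\frac{d(f,g)^2}{G(m)^2}.
\]
Adding the contribution of $\Psi$, we get
\[
\|\cA_{\Phi'}(f)-\cA_{\Phi'}(g)\|^2\geq\big((1-\tau)^2+4\tau\big)\frac{d(f,g)^2}{G(m)^2}\geq\frac{d(f,g)^2}{G(m)^2}.
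\]
Hence $\Phi'\in\cX$.
\medskip

We turn to \eqref{E:bad}. The span of the $r$ vectors $w_S$, $S\in\cS$, contains a unit vector $w$ orthogonal to $b_1,\dots,b_{M+1}$. Every $b_j$ is then orthogonal to $w$ or to $e_1$. Also $Lw=0$, because each $S$ is infinite. By Lemma \ref{L:family}(ii),
\begin{equation}\label{E:equal}
\cA_{\Phi'}(e_1+tw)=\cA_{\Phi'}(e_1-tw)\qquad\text{for all }t>0.
\end{equation}
For $m>r$, each $S$ meets $[m-r+1,m]$. As the vectors $w_S-P_mw_S$ are pairwise orthogonal, \eqref{E:tails} gives $\|w-P_mw\|\leq\vp_{m-r+1}$. Let $\sigma>\gamma>1$ and $R>0$, and choose $a$ with $\gamma/\sigma<a<1$. Our hypothesis implies that $\log G(m-r+1)/\log G(m+1)\to1$, so there is a constant $C_a$ with
\[
\|w-P_mw\|\leq C_aG(m+1)^{-a}\qquad\text{for all }m\in\N.
\]
Put $t_n=RC_a^{-1}G(n)^{a-\gamma}$ and $v_n=t_nP_nw$. Then $\|v_n-P_mv_n\|\leq R\,G(m+1)^{-\gamma}$ for $m<n$, and $v_n=P_mv_n$ for $m\geq n$. By \eqref{E:upperLip} and \eqref{E:equal},
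\[
\|\cA_{\Phi'}(e_1+v_n)-\cA_{\Phi'}(e_1-v_n)\|\leq2t_n\|w-P_nw\|\leq2R\,G(n)^{-\gamma}=:\delta_n.
\]
Lemma \ref{L:bounds}(ii) gives $\omega_{\Phi'}(\cB_\gamma(R),\delta_n)\geq t_n$ for large $n$. The ratio $t_n/\delta_n^{(\sigma-1)/\sigma}$ is a constant multiple of $G(n)^{a-\gamma/\sigma}$, which tends to infinity. Thus $\Phi'$ has property \eqref{E:bad}.
\medskip

It remains to apply Baire's theorem. Let $E$ and $M$ be the data as originally prescribed. Since $T_\Phi$ and $T_{\Phi'}$ are isometries, \eqref{E:close} shows that every unit vector $x\in E$ satisfies
\[
\|T_\Phi x-T_{\Phi'}x\|^2=2\operatorname{Re}\langle T_\Phi x-T_{\Phi'}x,T_\Phi x\rangle
\leq2\tau\sqrt M+4\Big(\sum_{j>M}|\langle x,\varphi_j\rangle|^2\Big)^{1/2}.
\]
By choosing first $E$, then a large $M$ and then a small $\tau$, we can place $\Phi'$ in any given neighborhood of $\Phi$. Consequently, each of the following sets is dense in $\cX$:
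\begin{enumerate}[(a)]
\item for $j,k\in\N$, the set of frames with $\|\varphi_j\|>1-1/k$;
\item for rational $\sigma>\gamma>1$ and rational $R,C>0$, the set of frames for which some pair $f,g\in\cB_\gamma(R)$ violates \eqref{E:H} with the constant $C$.
\end{enumerate}
These sets are open, because $\langle x,\varphi_j\rangle$ and $\cA_\Phi(x)$ depend continuously on $\Phi$ for each fixed $x$. Their intersection is therefore a dense $G_\delta$ set. Each of its elements is a Parseval frame of unit vectors, and hence an orthonormal basis. Each element also satisfies \eqref{E:bad} for rational parameters. For general parameters, choose rationals with $\gamma<\gamma'<\sigma'<\sigma$ and $0<R'<R$, and use the inclusion $\cB_{\gamma'}(R')\subseteq\cB_\gamma(R)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ADRT}
P.~Abdalla, J.~de Dios Pont, J.~P.~G.~Ramos and M.~A.~Taylor,
\emph{Stable phase retrieval for spans of independent random variables},
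arXiv:2607.06693, 2026.

\bibitem{AHP}
B.~Adcock, A.~C.~Hansen and C.~Poon,
\emph{Beyond consistent reconstructions: optimality and sharp bounds for generalized sampling, and application to the uniform resampling problem},
SIAM J. Math. Anal. \textbf{45} (2013), 3132--3167.

\bibitem{ADGY}
R.~Alaifari, I.~Daubechies, P.~Grohs and R.~Yin,
\emph{Stable phase retrieval in infinite dimensions},
Found. Comput. Math. \textbf{19} (2019), 869--900.

\bibitem{AG}
R.~Alaifari and P.~Grohs,
\emph{Phase retrieval in the general setting of continuous frames for Banach spaces},
SIAM J. Math. Anal. \textbf{49} (2017), 1895--1911.

\bibitem{BCE}
R.~Balan, P.~Casazza and D.~Edidin,
\emph{On signal reconstruction without phase},
Appl. Comput. Harmon. Anal. \textbf{20} (2006), 345--356.

\bibitem{BCMN}
A.~S.~Bandeira, J.~Cahill, D.~G.~Mixon and A.~A.~Nelson,
\emph{Saving phase: injectivity and stability for phase retrieval},
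Appl. Comput. Harmon. Anal. \textbf{37} (2014), 106--125.

\bibitem{CCD}
J.~Cahill, P.~G.~Casazza and I.~Daubechies,
\emph{Phase retrieval in infinite-dimensional Hilbert spaces},
Trans. Amer. Math. Soc. Ser. B \textbf{3} (2016), 63--76; arXiv:1601.06411.

\bibitem{CDFF}
R.~Calderbank, I.~Daubechies, D.~Freeman and N.~Freeman,
\emph{Stable phase retrieval for infinite dimensional subspaces of $L_2(\mathbb R)$},
arXiv:2203.03135, 2022.

\bibitem{CPT}
M.~Christ, B.~Pineau and M.~A.~Taylor,
\emph{Examples of H\"older-stable phase retrieval},
arXiv:2205.00187, 2022.

\bibitem{E}
T.~Eisner,
\emph{A ``typical'' contraction is unitary},
Enseign. Math. \textbf{56} (2010), 403--410; arXiv:0807.1994.

\bibitem{FOTP}
D.~Freeman, T.~Oikhberg, B.~Pineau and M.~A.~Taylor,
\emph{Stable phase retrieval in function spaces},
arXiv:2210.05114, 2022.

\bibitem{FT}
D.~Freeman and M.~A.~Taylor,
\emph{The Cahill-Casazza-Daubechies problem on H\"older stable phase retrieval},
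arXiv:2512.08806, 2025.

\end{thebibliography}

\end{document}
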